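\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Three-Step Convergence of the Circumcentered-Reflection Method on Planar Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Circumcentered-Reflection Method (CRM) looks for a common point of two sets by moving to the circumcenter of the current point and two successive reflections. Liao proved that for two closed convex cones $A,B\subseteq\R^2$ it succeeds within three steps from every starting point. We give a simpler proof, in which the nested case analysis is replaced by two facts about a single step: a point outside $A$ is sent into $A$, and a point of $A\cup B$ is sent into $B$. The proof also shows that $A$ need not be convex. We then deduce a local result for polyhedral sets, and from it three-step convergence near the intersection of two proper polyhedral cones in $\R^3$, without an auxiliary method on the sphere. Examples show that the bound three is sharp and that the result in $\R^3$ is only local.
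\end{abstract}

\section{Introduction}

A feasibility problem asks for a point in the intersection of given sets, and projection methods approach it using only the nearest-point maps of the individual sets. The Circumcentered-Reflection Method (CRM) is one such method. Behling, Bello-Cruz and Santos introduced it in \cite{BCS2018} to accelerate the Douglas--Rachford method for two subspaces, and in \cite{BCS2021} they proved that a product-space version converges for general convex sets.

In some configurations CRM stops after finitely many steps. One step suffices for hyperplanes \cite{BCS2020}, and Ouyang \cite{Ouyang} obtained bounds of at most three steps for pairs of hyperplanes and half-spaces. The main theorem of Liao \cite[Theorem 6]{Liao2024} gives the bound three for any two closed convex cones in $\R^2$. The only proof we know is the one given there, which goes back to the preprint \cite{Liao2022}. It splits according to how many of the three points in a step are distinct, then according to which two coincide, and then repeats this analysis for the next iterate. There are eight cases in all.

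In this paper we prove the same theorem (Theorem~\ref{main}) by treating the two reflections one at a time. If a reflection moves its argument, then the circumcenter lies in the corresponding cone, \emph{whatever the other reflection does} (Lemma~\ref{key}). It follows that the iterates never miss $A$ twice in a row, and that they lie in $B$ from the second step on. This proves the theorem, with no list of coincidence patterns and no analysis of a second triple of points.

The elementary geometry is the same as in \cite{Liao2024}: reflections in cones preserve the norm, three distinct points of a circle determine its center, and $B$ contains the midpoint of any two of its points. Our contribution is the shorter deduction from these facts. For an affine subspace $B$, the invariance of $B$ under CRM appears in \cite[Lemma 3]{BCS2021}. None of our proofs uses a result from these papers.

Section~\ref{prelim} contains the definitions, and Section~\ref{plane} the complete proof of the main theorem. The remaining sections are applications: Section~\ref{poly} treats polyhedral sets, and Section~\ref{space} treats polyhedral cones in $\R^3$ and ends with an example.

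\section{Preliminaries}\label{prelim}

\subsection{Notation}

We work in $\R^n$, $n\ge2$, with the Euclidean inner product and norm. For a nonempty closed convex set $K$, the \textit{projection} $P_K(x)$ is the point of $K$ nearest to $x$, and the \textit{reflection operator} is $R_K:=2P_K-\Id$. Thus $P_K(x)$ is the midpoint of $x$ and $R_K(x)$, and $R_K(x)=x$ if and only if $x\in K$.

A set $K$ is a \textit{cone} if $tx\in K$ whenever $x\in K$ and $t\ge0$. We write $\aff S$, $\conv S$ and $\cone(S)$ for the sets of affine, convex and nonnegative combinations of points of $S$, and $[x]:=\{tx\mid t\ge0\}$ for the ray through $x$.

\subsection{The circumcentered-reflection operator}

The \textit{circumcenter} $C(x,y,z)$ is the point of $\aff\{x,y,z\}$ equidistant from $x$, $y$ and $z$. It does not depend on the order of the points, and it exists and is unique unless they are distinct and collinear. As in the proof in \cite{Liao2024}, repeated points are allowed, and $C(x,y,y)=\frac12(x+y)$.

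\begin{definition}
For nonempty closed convex sets $A,B\subseteq\R^n$, put
\[C_T(x):=C\bigl(x,\,R_A(x),\,R_B(R_A(x))\bigr)\]
whenever this circumcenter exists. \textit{CRM} started at $x_0$ is the sequence $x_{k+1}=C_T(x_k)$.
\end{definition}

Clearly $C_T$ fixes every point of $A\cap B$.

\section{Three-step convergence of CRM on cones in $\R^2$}\label{plane}

We need one lemma.

\begin{lemma}\label{key}
Let $K\subseteq\R^n$ be a nonempty closed convex cone and let $u\in\R^n$.
\begin{enumerate}[(i)]
\item $\|R_K(u)\|=\|u\|$.
\item If $n=2$ and $u\notin K$, then $C(u,R_K(u),w)\in K$ for every $w$ with $\|w\|=\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=P_K(u)$.

(i) Since $[p]\subseteq K$, the polynomial $f(t)=\|tp-u\|^2$ has a local minimum at $t=1$. Its degree is at most two, so $f(2)=f(0)$.

(ii) The points $u$ and $R_K(u)$ are distinct and lie, together with $w$, on a circle centered at $0$. The circumcenter is their midpoint $p$ if $w$ is one of them, and it is $0$ otherwise. Both $p$ and $0$ lie in $K$.
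\end{proof}

A line meets a sphere in at most two points, so by (i) the operator $C_T$ of two closed convex cones is defined everywhere. We can now prove the main theorem.

\begin{theorem}[{Liao \cite[Theorem 6]{Liao2024}}]\label{main}
If $A,B\subseteq\R^2$ are nonempty closed convex cones, then CRM reaches $A\cap B$ in at most three steps from every $x_0\in\R^2$.
\end{theorem}

\begin{proof}
We claim that for every $x\in\R^2$,
\begin{align}
x\notin A&\ \Longrightarrow\ C_T(x)\in A,\label{toA}\\
x\in A\cup B&\ \Longrightarrow\ C_T(x)\in B.\label{toB}
\end{align}
The points $x$, $y:=R_A(x)$ and $R_B(y)$ have equal norms by Lemma~\ref{key}(i). So Lemma~\ref{key}(ii) with $(K,u)=(A,x)$ gives \eqref{toA}, and with $(K,u)=(B,y)$ it gives \eqref{toB} when $y\notin B$. If instead $y\in B$ in \eqref{toB}, then also $x\in B$, because $x\in A$ forces $x=y$. Hence $C_T(x)=C(x,y,y)=\frac12(x+y)\in B$, and the claim is proved.

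By \eqref{toA}, one of $x_0,x_1$ lies in $A$. By \eqref{toB}, all later iterates lie in $B$, in particular $x_2$ and $x_3$. By \eqref{toA} again, one of $x_2,x_3$ lies in $A$.
\end{proof}

\begin{example}\label{sharp}
Three steps may be needed. Let $A=[(1,0)]$ and $B=[(1,1)]$, so that $A\cap B=\{0\}$. Then CRM gives
\[(2,-2)\mapsto(2,0)\mapsto(1,1)\mapsto(0,0).\]
\end{example}

\begin{remark}
Apart from making projections unique, convexity was used only to get $\frac12(x+y)\in B$. So Theorem~\ref{main} holds, with the same proof, for every nonempty closed cone $A$ and any choice of nearest points in $A$. Convexity of $B$ cannot be dropped. For $A=[(1,0)]$, $B=[(1,1)]\cup[(1,-1)]$ and $t>0$, every choice of nearest points gives
\[(t,\pm t)\mapsto(t,0)\mapsto(t/2,\pm t/2),\]
so the iterates never reach $A\cap B=\{0\}$.
\end{remark}

\section{Local three-step convergence of CRM on polyhedral sets}\label{poly}

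Near each of its points a polyhedral set agrees with a translated cone. This standard observation is used for the Douglas--Rachford method in \cite{BauschkeDao} and for CRM in \cite[Section 4]{Liao2024}. We use it to obtain an explicit ball on which Theorem~\ref{main} applies.

Let $A,B\subseteq\R^n$ be \textit{polyhedral sets}, each given by a fixed finite list of inequalities $\langle a_i,x\rangle\le b_i$ with $a_i\ne0$. An inequality from either list is \textit{active} at $u\in A\cap B$ if it holds with equality at $u$. With the convention $\min\varnothing=\infty$, put
\[\rho(u):=\min_{i\text{ inactive at }u}\frac{b_i-\langle a_i,u\rangle}{\|a_i\|}>0,
\qquad U(u):=\{x\in\R^n\mid\|x-u\|<\rho(u)\}.\]

\begin{corollary}\label{local}
Let $u\in A\cap B$, and suppose that the normals $a_i$ active at $u$ lie in a two-dimensional subspace $L$. Then CRM is well defined from every $x_0\in U(u)$, and $x_3\in A\cap B$.
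\end{corollary}

\begin{proof}
Translate $u$ to $0$ and write $U=U(0)$. The active inequalities define closed convex cones $\hat A\supseteq A$ and $\hat B\supseteq B$, which agree with $A$ and $B$ inside $U$. For $x\in U$, Lemma~\ref{key}(i) gives $R_{\hat A}(x)\in U$. Hence the midpoint $P_{\hat A}(x)$ lies in $\hat A\cap U\subseteq A$, and so it equals $P_A(x)$. Thus $R_A$ agrees with $R_{\hat A}$ on $U$ and maps $U$ into itself. The same holds for $B$, so on $U$ the operator $C_T$ agrees with the operator $\hat C_T$ of the pair $\hat A,\hat B$.

Since $\hat A=(\hat A\cap L)+L^\perp$ and $\hat B=(\hat B\cap L)+L^\perp$, the reflections in these cones act only on the component in $L$. Therefore
\[\hat C_T(v+w)=C_L(v)+w\qquad(v\in L,\ w\in L^\perp),\]
where $C_L$ is the operator of the planar cones $\hat A\cap L$ and $\hat B\cap L$. The point $C_L(v)$ is either $0$ or the average of two points of norm $\|v\|$. So $\hat C_T$ does not increase norms, and the iterates stay in $U$. Theorem~\ref{main}, applied in $L$, now gives $x_3\in\hat A\cap\hat B\cap U\subseteq A\cap B$.
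\end{proof}

In $\R^2$ the condition on the normals always holds. So for two polyhedral sets in the plane, every CRM sequence that converges to a point of $A\cap B$ is eventually constant. We do not assert convergence from all starting points, as \cite[Theorem 9]{Liao2024} does, because without a product-space reformulation the iteration can be undefined. For instance, if $A=\{(s,t)\mid t\le0\}$ and $B=\{(s,t)\mid t\ge-1\}$, then $(0,2)$ and its reflections $(0,-2)$ and $(0,0)$ are distinct and collinear.

\section{Three-step convergence of CRM on polyhedral cones in $\R^3$}\label{space}

A \textit{polyhedral cone} is a polyhedral set with all $b_i=0$. It is \textit{proper} if it contains no line and has nonempty interior. Let $\mathbb S^2$ be the unit sphere, and let $\Ker C_T:=\{x\mid C_T(x)=0\}$.

The next result is \cite[Theorem 18]{Liao2024}, with the radius $r$ quantified as in the statement of \cite[Proposition 17]{Liao2024}. The approach there introduces a separate iteration on $\mathbb S^2$. With Corollary~\ref{local} we can stay in $\R^3$.

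\begin{theorem}\label{three}
Let $A,B\subseteq\R^3$ be proper polyhedral cones with $A\cap B\ne\{0\}$. For $r>0$, let $D_r$ be the set of points of $\mathbb S^2$ at geodesic distance at most $r$ from $A\cap B\cap\mathbb S^2$. There is $r>0$ such that CRM reaches $A\cap B$ in at most three steps from every $x_0\in\Ker C_T\cup\cone(D_r)$.
\end{theorem}

\begin{proof}
The normals active at a nonzero $u\in A\cap B$ lie in the plane $u^\perp$. By Corollary~\ref{local}, three steps therefore suffice from every point of the open set
\[W:=\bigcup_{u\in(A\cap B)\setminus\{0\}}U(u).\]
This set is invariant under positive scaling, because $U(tu)=tU(u)$ for $t>0$.

The compact set $Q:=\conv(A\cap B\cap\mathbb S^2)$ lies in $A\cap B$. It misses $0$, because the convex cone $A\cap B$ contains no line. Hence $Q\subseteq W$, and for some $r>0$ the closed Euclidean $r$-neighborhood of $Q$ lies in $W$. This neighborhood is convex, and it contains $D_r$ since a chord is no longer than its arc. Thus $\conv D_r\subseteq W$, and so $\cone(D_r)\subseteq W\cup\{0\}$. Finally, one step suffices from $\Ker C_T$, which contains $0$.
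\end{proof}

We finish by showing that the restriction on the starting point is needed. The example follows the idea of \cite[Example 19]{Liao2024}. We use different data, because the point taken there as the projection onto $B$ does not lie in $B$.

\begin{example}\label{infinite}
Let $e=(-2,0,-1)$ and
\[A=\cone(\{e,\,(4,0,3),\,(0,1,2)\}),\qquad B=\cone(\{e,\,(1,3,0),\,(1,-3,0)\}).\]
These are proper polyhedral cones with $A\cap B=[e]$, and CRM started at $(25,15,0)$ never reaches $A\cap B$.
\end{example}

\begin{proof}
Each cone is generated by a basis of $\R^3$, so it is polyhedral and proper. The functional $\langle(1,0,-2),\cdot\rangle$ vanishes at $e$, is negative at the other generators of $A$, and is positive at the other generators of $B$. Hence $A\cap B=[e]$.

Let $x=(25,15\sigma,0)$ with $\sigma=\pm1$, and let $p=(16,0,12)\in A$. The vector $x-p=3(3,5\sigma,-4)$ is orthogonal to $p$ and has nonpositive inner product with each generator of $A$. So $\langle x-p,v-p\rangle\le0$, and hence $\|x-v\|\ge\|x-p\|$, for all $v\in A$. Thus $P_A(x)=p$ and
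\[y:=R_A(x)=(7,-15\sigma,24).\]
The cone $B$ contains $(7,-15\sigma,0)$, and all its points have nonpositive third coordinate. So this point is $P_B(y)$, and
\[z:=R_B(y)=(7,-15\sigma,-24).\]
The point
\[c:=\tfrac{8}{17}(25,-15\sigma,0)=\tfrac{9}{34}x+\tfrac{25}{68}y+\tfrac{25}{68}z\]
lies in $\aff\{x,y,z\}$ and has the same inner product with $x$, $y$ and $z$. These three points have equal norms, so $C_T(x)=c$. Since $C_T$ commutes with positive scaling,
\[x_k=\left(\tfrac{8}{17}\right)^k\bigl(25,\,(-1)^k\,15,\,0\bigr)\notin[e]\qquad\text{for all }k\ge0.\qedhere\]
\end{proof}

The example also explains why Theorem~\ref{three} asserts only that a suitable $r$ exists. The proof of \cite[Proposition 17]{Liao2024} proposes a specific value: the least geodesic distance from a vertex of $A\cap B\cap\mathbb S^2$ to an edge of $A\cap\mathbb S^2$ or $B\cap\mathbb S^2$ not containing that vertex. In Example~\ref{infinite}, the vector $e$ has negative inner product with the other four generators, so this value exceeds $\pi/2$. Then $\cone(D_r)=\R^3$, and the conclusion fails for that $r$.

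\end{document}
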